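# THE DISTRIBUTION OF OPTIMAL SOLUTIONS AND LAGRANGE MULTIPLIERS OF CONVEX STOCHASTIC PROGRAMS, WITHOUT DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

## FOREWORD

We approximate in total variation the joint law of the solution and the multipliers of a convex program whose objective and constraints are estimated from $\nu$ independent observations. The integrands are uniformly bounded and Lipschitz, and the variables range over compact sets. Either the costs and right-hand sides contain independent continuous noise, or the subgradients have nonsingular covariance and a random perturbation of order $1/\nu$ is added. No differentiability is assumed, even after taking expectations.

The approximating law is that of the solution of the true problem under a linear perturbation with an explicit density, which in general is not Gaussian. With fixed constraints the error is $O(\nu^{-1/2})$, whatever their geometry. With estimated constraints, the error for a given problem tends to zero if either the solution or the multiplier is unique, and it may fail to do so otherwise.

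## INTRODUCTION

Dupačová and Wets (1987) sought the distribution of estimated optimal solutions and multipliers in the presence of constraints, general sampling schemes and non-unique subgradients. Their normality theorem requires the expected criterion to have a nonsingular Hessian. It also takes as a hypothesis, in Assumption 4.7(i) and (iii), that a subgradient $v$ of the true problem at the estimated solution is asymptotically Gaussian.

For convex problems with bounded Lipschitz data and nondegenerate noise, we find what should replace that hypothesis. The estimator is distributed approximately as the solution of the true problem tilted by a vector $v$ with density

$$\Big(\frac{\nu}{2\pi}\Big)^{N/2}\,\big(\det\Sigma(v)\big)^{-1/2}\exp\Big(-\frac{\nu}{2}\,v\cdot\Sigma(v)^{-1}v\Big).$$

Here $N$ is the number of variables and multipliers, and $\Sigma(v)$ is the covariance of the subgradients that certify optimality *in the problem tilted by* $v$. At a kink of the expected objective, or when multipliers are not unique, $\Sigma(v)$ can change by a fixed amount in every neighborhood of $0$. It is then not even evident that the displayed function has integral close to one. The main step is an inequality for mixed discriminants, which we derive from the Morse inequalities.

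## 1 THE APPROXIMATING LAW, CONVERGENCE RATES

Most work after Huber (1967) concerns weak limits derived from a local expansion of the true problem. Haberman (1989) treated convex criteria with a nonsingular expected Hessian. Shapiro (1989) and King and Rockafellar (1993) obtained non-normal limits under constraints, and Knight (1998) treated $L_1$-regression with nonstandard normalizations. Davis, Drusvyatskiy and Jiang (2024) assume a smooth solution map. Brunel (2025) allows nonsmooth convex losses and convex constraints, with a twice differentiable expectation.

Error bounds of order $\nu^{-1/2}$ were proved by Bentkus, Bloznelis and Götze (1997) in one dimension, and by Shao and Zhang (2022) for smooth losses. Portnoy (2012) came within logarithmic factors of this order for regression quantiles. For general convex integrands there is an obstacle: subdifferentials obey no uniform law of large numbers (Tian and Royset (2025)). Indeed, a sample minimizer can be far from stationary for the true problem. Areces, Duchi and Sommers (2026) show this, and they recover approximate stationarity by randomization.

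We go further in three respects:

1. The true problem need not have any local expansion.
2. Constraints may be estimated, and multipliers need not be unique.
3. The approximation holds for all Borel sets, with a bound for each $\nu$.

Our starting point is the change-of-variables formula for the density of an estimator, as in Skovgaard (1990) and Almudevar, Field and Robinson (2000). Its expansion in Section 3 generalizes the sum over bases of Koenker and Bassett (1978), which Portnoy used.

**ASSUMPTION 1.1** Data. *The sets $X\subset R^n$ and $Y\subset R^m_+$ are compact and convex with nonempty interior, where $m=0$ is allowed. The functions $f_0,\dots,f_m:R^n\times\Xi\to R$ are measurable in $\xi$ and convex in $x$. For some $\beta\ge1$, they are $\beta$-Lipschitz in $x$, they satisfy $|f_j|\le\beta$ on $X\times\Xi$, and $|z|\le\beta$ on $S=X\times Y$. The observations $\xi_1,\dots,\xi_\nu$ are independent, and $P$ is the average of their distributions.*

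Stratified sampling and regression with a fixed design are thus included. Put $N=n+m$, $z=(x,y)$, $y_0=1$, and

$$\ell(z,\xi)=\sum_{j=0}^m y_jf_j(x,\xi),\qquad L=\int\ell(\cdot,\xi)\,P(d\xi),\qquad L^\nu=\frac1\nu\sum_{i=1}^\nu\ell(\cdot,\xi_i).$$

For a *tilt* $v=(a,b)\in R^n\times R^m$, let $T(v)$ be the set of saddle points on $S$ of

$$L_v(x,y)=L(x,y)-a\cdot x+b\cdot y .$$

Define $T^\nu(v)$ in the same way from $L^\nu$. Thus $a$ perturbs the costs and $b$ perturbs the constraints. When $m=0$, a saddle point is just a minimizer over $X$.

The maps $T$ and $T^\nu$ are monotone, with nonempty values and closed graphs. Monotone maps are single-valued almost everywhere; see Rockafellar and Wets (1998), Chapter 12. When $T(v)$ is a singleton, we denote its element by $z(v)$.

A *score* for the tilt $v$ at $z$ is a function

$$\psi(\xi)=\Big(\sum_{j=0}^m y_ju_j(\xi),\,-f_1(x,\xi),\dots,-f_m(x,\xi)\Big),$$

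where $u_j$ is measurable, $u_j(\xi)\in\partial f_j(x,\xi)$ $P$-a.s., and $v-\int\psi\,dP$ is normal to $S$ at $z$. The existence of a score implies $z\in T(v)$. We write

$$\operatorname{Cov}\psi=\frac1\nu\sum_{i=1}^\nu\operatorname{cov}\psi(\xi_i).$$

Scores need not be unique. When $T(v)$ is a singleton, the *canonical score* $\psi_v$ is the one obtained by minimizing

$$Q=\sum_{j=0}^m y_j\int|u_j|^2\,dP .\tag{1.1}$$

It is unique by strict convexity. Its existence, and the measurability of $v\mapsto\operatorname{Cov}\psi_v$, follow from the proof of Lemma 3.3.

**ASSUMPTION 1.2** Noise. *The estimator $z^\nu=(x^\nu,y^\nu)$ is the a.s. unique element of $T^\nu(Z^\nu)$, where $Z^\nu$ is independent of the $\xi_i$ and one of the following holds.*

**(R)** *Random costs and right-hand sides. We have $Z^\nu=\nu^{-1}\sum_{i=1}^\nu\zeta_i$, where the $\zeta_i$ are i.i.d. and centered, $|\zeta_i|\le\beta$, and $\zeta_i$ has a density bounded by $\beta$. Put $\Sigma_0=\operatorname{cov}\zeta_1$ and $\Omega=R^N$.*

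**(D)** *Dither. For some $\sigma>0$, every score for a tilt in $\Omega=\{|v|\le\sigma\}$ satisfies $\operatorname{Cov}\psi\ge\sigma I$. We have $Z^\nu=Z/\nu$, where $Z=\gamma Z_0$, $\gamma=4N\beta^2$, and $Z_0$ has a fixed Schwartz density whose characteristic function vanishes outside the unit ball. Put $\Sigma_0=0$.*

In case (R), the $\zeta_i$ are part of the observed data. Then $z^\nu$ is the ordinary sample solution, and nothing is required of the $f_j$ beyond Assumption 1.1.

In case (D), the perturbation has the weight of a bounded number of observations. Some such device is needed in total variation, as the mean of a discrete sample shows. Part (b) of the theorem returns to the unperturbed solution. For the density of $Z_0$ one can take the normalized square of the Fourier transform of a smooth even function with small support.

Let $\varphi_\Sigma$ be the density of $N(0,\Sigma)$, and set

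$$\Sigma(v)=\Sigma_0+\operatorname{Cov}\psi_v,\qquad q_\nu(v)=1_\Omega(v)\,\nu^{N/2}\varphi_{\Sigma(v)}(\sqrt\nu\,v).\tag{1.2}$$

Fix $z^*=(x^*,y^*)\in T(0)$. Let $\rho$ and $\eta$ be the least numbers, not smaller than $\nu^{-1/2}$, such that

$$|x-x^*|\le\rho(1+\sqrt\nu|v|),\qquad|y-y^*|\le\eta(1+\sqrt\nu|v|)\tag{1.3}$$

for all $v$ and all $(x,y)\in T(v)$. They measure the movement of the true solution and multiplier under tilts of the size of the sampling error. Both are at most $2\beta$. Finally, put

$$\varepsilon=\nu^{-1/2}\ \text{ if }m=0,\qquad\varepsilon=\sqrt{\rho\eta}\ \text{ if }m\ge1 .$$

**THEOREM 1.3** *Under Assumptions 1.1 and 1.2, the following hold with a constant $C$ that depends only on $N$, $\beta$ and, in case (D), $\sigma$.*

*(a) For every Borel set $A\subset R^N$,*

$$\Big|\Pr\{z^\nu\in A\}-\int_{\{v:\,z(v)\in A\}}q_\nu(v)\,dv\Big|\le C\varepsilon .$$

*(b) In case (D), every measurable choice of an unperturbed sample saddle point $(\hat x^\nu,\hat y^\nu)\in T^\nu(0)$ satisfies*

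$$E\min\Big\{1,\ \frac{|\hat x^\nu-x^\nu|}{\rho}+\frac{|\hat y^\nu-y^\nu|}{\eta}\Big\}\le C\varepsilon .$$

Part (a) applies, for example, to the event that $x^\nu$ lies in a given face of $X$, or that a given set of multipliers vanishes. For $m=0$, the bound involves neither the shape of $X$ nor the growth of $L$, and the true solution need not be unique.

**REMARK 1.4** Consider the program

$$\text{minimize }\int f_0\,dP\quad\text{subject to}\quad\int f_j\,dP\le0\ \ (j=1,\dots,m),\qquad x\in X,$$

and suppose it has a Slater point $\bar x$. Take $Y=[0,R]^m$. A saddle point satisfies $L_v(\bar x,y)\ge L_v(x,0)$, which for small $v$ bounds $|y|$ independently of $R$. The same holds for the sample problem outside an event of probability $O(1/\nu)$. For large $R$ the upper bounds are therefore inactive, and the saddle points are exactly the pairs of solutions and multipliers.

## 2 DETERMINANTS AND CRITICAL POINTS

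From now on, $C$ and $c$ are positive constants with the dependence allowed in Theorem 1.3. We use the notation

$$\omega(w)=(1+|w|)^{-N-1},\qquad\Lambda=\operatorname{diag}(I_n/\rho,\,I_m/\eta),\qquad g'=(\nabla_xg,-\nabla_yg).$$

A bounded shift of $w$ changes $\omega(w)$ by a bounded factor. On $\Omega$ we have $cI\le\Sigma(v)\le CI$, so $\int q_\nu\le C$. Since $\varepsilon\ge\nu^{-1/2}$, we may suppose that $\nu$ is large.

We first study smooth problems in which barriers replace $X$ and $Y$. The function

$$p_X(x)=\int_{|e|=1}\Big(\max_{\bar x\in X}e\cdot(\bar x-x)\Big)^{-n}de$$

is positive and smooth on $\operatorname{int}X$, has a positive definite Hessian, and tends to $\infty$ at the boundary. Define $p_Y$ in the same way, omitting it if $m=0$. For $\tau>0$ put, on $U=\operatorname{int}S$,

$$G=\sqrt\nu\,(L+\tau p_X-\tau p_Y),\qquad V=G',\qquad\Sigma_z=\Sigma_0+\operatorname{Cov}\ell'(z,\cdot).$$

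The next assumption is in force through Proposition 3.2. It will be verified for regularizations of the given problem. The quantities $z^*,\rho,\eta,\varepsilon$ remain those of the given problem.

**ASSUMPTION 2.1** *The $f_j$ are convex, $\beta$-Lipschitz and $C^\infty$ in $x$, with each derivative bounded uniformly in $\xi$, and $|f_j|\le2\beta$ on $X$. Moreover,*

$$|\Lambda(z-z^*)|\le4\beta(1+|V(z)|)\quad\text{on }U.\tag{2.1}$$

*In case (D), $\Sigma_z\ge\sigma I/2$ whenever $V(z)/\sqrt\nu\in\Omega$.*

The Jacobian of $V$ has the form

$$\nabla V=\begin{pmatrix}H&J^T\\-J&K\end{pmatrix},$$

with $H$ and $K$ positive definite. Hence $V$ is injective. Maximizing a tilt of $G$ in $y$ and then minimizing in $x$ shows that $V$ is onto $R^N$. Thus $V$ is a diffeomorphism.

Replacing $L$ by $L^\nu$ gives a diffeomorphism $V^\nu$, with blocks $H^\nu$, $J^\nu$ and the same $K$, because $\ell$ is affine in $y$. For a positive semidefinite matrix $B$ and an $m\times n$ matrix $F$, put

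$$d(B,F)=\det\begin{pmatrix}B&F^T\\-F&K\end{pmatrix}=\det K\,\det(B+F^TK^{-1}F).$$

Let $d_+(B,F)$ be the determinant of the same block matrix with $\Lambda$ added. Empty determinants equal one.

Call $g(z)=\sum_{j=0}^m y_jg_j(x)$ *admissible* if the $g_j$ are smooth and convex, and $|g_j|$ and $|\nabla g_j|$ are at most $2n\beta$ on $X$.

**LEMMA 2.2** *We have $0\le d\le d_+$, and for every $m\times n$ matrix $\Gamma$,*

$$|d(B,F+\Gamma)-d(B,F)|\le C\varepsilon(1+|\Gamma|)^Nd_+(B,F),\tag{2.2}$$

$$d_+(B,F+\Gamma)\le C(1+|\Gamma|)^Nd_+(B,F).\tag{2.3}$$

*For every admissible $g$,*

$$\int_U\omega(V)\,d_+(H+\nabla^2_xg,J)\,dz\le C.\tag{2.4}$$

PROOF Multiply the block matrix defining $d(B,F)$ on both sides by $\Lambda^{-1/2}$, and call the result $A$. Since $u\cdot Au\ge0$, we have $\det A\ge0$ and

$$|(I+A)u|^2\ge|u|^2+|Au|^2 .\tag{2.5}$$

Thus $(I+A)^{-1}$ and $A(I+A)^{-1}$ are contractions, which gives $d\le d_+$.

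Adding $\Gamma$ to $F$ adds to $A$ a matrix $A_1$ of norm at most $\varepsilon|\Gamma|$. Multiply on the right by $(I+A)^{-1}$, expand by columns and use Hadamard's inequality. This gives

$$\frac{|\det(A+A_1)-\det A|}{\det(I+A)}\le(1+\varepsilon|\Gamma|)^N-1,\qquad\frac{\det(I+A+A_1)}{\det(I+A)}\le(1+\varepsilon|\Gamma|)^N .$$

Since $\varepsilon\le2\beta$, (2.2) and (2.3) follow.

The map $\Phi=V+g'+\Lambda(z-z^*)$ is strictly monotone, hence injective. By (2.1), $\omega(V)\le C\omega(\Phi)$. The off-diagonal blocks of $\nabla g'$ are bounded, so (2.3) gives $d_+(H+\nabla_x^2g,J)\le C\det\nabla\Phi$. A change of variables proves (2.4). □

Let $D$ be the mixed discriminant, that is, the symmetric multilinear function of $n$ symmetric $n\times n$ matrices with $D(B,\dots,B)=\det B$. On positive semidefinite matrices it is nonnegative, and hence nondecreasing in each argument. The notation $B[k]$ means $k$ copies of $B$. Put $M=H+J^TK^{-1}J$ and

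$$\mu_k(g)=\int_U\omega(V)\det K\;D\big(\nabla_x^2g[k],\,M[n-k]\big)\,dz .$$

By (2.4) these numbers are bounded. We need the stronger fact that they are all small when $\mu_1$ and $\varepsilon$ are small. To obtain it, we *subtract* a multiple of $g$ from $G$ and count the critical points of the resulting nonconvex problem. The integrals over sets of fixed index that arise resemble those in the holomorphic Morse inequalities of Demailly (1985).

**LEMMA 2.3** *For admissible $g$ and $2\le k\le n$,*

$$\mu_k(g)\le C\big(\mu_1(g)+\varepsilon\big).$$

PROOF Fix $t\in(0,1]$. Put $B=\nabla_x^2g$, let $\Gamma$ be the Jacobian of $(g_1,\dots,g_m)$, and set

$$M_t=H+(J-t\Gamma)^TK^{-1}(J-t\Gamma).$$

For $w=(a,b)$, consider

$$h_w(x)=\max_{y\in\operatorname{int}Y}\{G(x,y)-tg(x,y)-a\cdot x+b\cdot y\}.$$

Since $g$ is affine in $y$, the maximizer is unique and depends smoothly on $x$. The function $h_w$ differs from $\sqrt\nu\,\tau p_X$ by a bounded function, so its sublevel sets in $\operatorname{int}X$ are compact.

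The critical points of $h_w$ correspond to the solutions of $V-tg'=w$, which form a compact set. At such a point the Hessian of $h_w$ is $M_t-tB$, and the Jacobian determinant of $V-tg'$ is $\det K\det(M_t-tB)$. By Sard's theorem, for almost every $w$ the critical points are nondegenerate and finite in number. Let $c_k(w)$ be the number of index $k$.

By Theorem 3.5 of Milnor (1963), $\operatorname{int}X$ has the homotopy type of a complex with $c_k(w)$ cells of dimension $k$. Its homology vanishes in positive degrees. For $k\ge1$, the number $c_k$ is therefore the sum of the ranks of the two adjacent boundary maps. Consequently

$$c_k(w)\le c_{k-1}(w)+c_{k+1}(w),\qquad k\ge1.\tag{2.6}$$

Let $e_1\ge\dots\ge e_n\ge0$ be the eigenvalues of $M_t^{-1}B$, with $e_0=\infty$ and $e_{n+1}=0$. Introduce

$$d\pi=\omega(V)\det K\det M_t\,dz,\qquad s_k=\int e_1\cdots e_k\,d\pi .$$

The $s_k$ are finite by Lemma 2.2. The area formula and the boundedness of $g'$ show that $\int\omega(w)c_k(w)\,dw$ lies within constant factors of

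$$I_k=\int_{\{e_k>1/t>e_{k+1}\}}\ \prod_{i=1}^n|1-te_i|\;d\pi .$$

Clearly $I_k\le t^ks_k$. Thus (2.6) gives

$$I_k\le C(t^{k-1}s_{k-1}+t^{k+1}s_{k+1}).$$

Now split the integral $s_k$ into three parts.

- The set where $e_k\le2/t$ contributes at most $2s_{k-1}/t$.
- The set where $e_{k+1}\ge1/(2t)$ contributes at most $2ts_{k+1}$.
- On the remaining set, $\prod_i|1-te_i|\ge2^{-n}t^ke_1\cdots e_k$, so it contributes at most $2^nt^{-k}I_k$.

It follows that $s_k\le C(s_{k-1}/t+ts_{k+1})$.

Define $\mu_k^t$ like $\mu_k$, with $M_t$ in place of $M$. The $k$-th elementary symmetric function of the $e_i$ equals $\binom nkD(B[k],M_t[n-k])/\det M_t$. Hence $\mu_k^t\le s_k\le\binom nk\mu^t_k$. Moreover, for $0\le\theta\le1$,

$$\sum_{k=0}^n\binom nk\theta^k(\mu_k^t-\mu_k)=\int\omega(V)\big[d(H+\theta B,J-t\Gamma)-d(H+\theta B,J)\big]dz .$$

By (2.2) and (2.4), this polynomial is bounded by $C\varepsilon$ on $[0,1]$. Its coefficients are then bounded by $C\varepsilon$ as well. We conclude that

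$$\mu_k\le C\big((\mu_{k-1}+\varepsilon)/t+t\mu_{k+1}\big),\qquad1\le k\le n,\tag{2.7}$$

where $\mu_{n+1}=0$ and $C$ does not depend on $t$.

For $k=n$, take $t=1$. If $\mu_{k+1}\le C_{k+1}(\mu_k+\varepsilon)$ is already known, choose $t$ in (2.7) so that $CC_{k+1}t\le1/2$. This gives $\mu_k\le C_k(\mu_{k-1}+\varepsilon)$. Downward induction completes the proof. □

## 3 THE DENSITY OF THE ESTIMATOR

Write $\ell_i=\ell(\cdot,\xi_i)$ and

$$B_0=\sqrt\nu\,\tau\nabla^2p_X+J^TK^{-1}J,\qquad B_i=\nu^{-1/2}\nabla^2_x\ell_i\quad(1\le i\le\nu).$$

Then $\sum_{i\ge0}EB_i=M$, and

$$d(H^\nu,J)=\det K\sum_{i_1,\dots,i_n=0}^{\nu}D(B_{i_1},\dots,B_{i_n}).\tag{3.1}$$

Each term is nonnegative and involves at most $n$ observations. There is an expansion of the same kind for $d_+(H^\nu,J)$, in which only the nonrandom matrices $K$ and $B_0$ are changed.

**LEMMA 3.1** *We have*

$$\int\omega(V)\,\big|Ed(H^\nu,J)-d(H,J)\big|\,dz\le C\varepsilon,\qquad\int\omega(V)\,Ed_+(H^\nu,J)\,dz\le C .$$

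PROOF Call a term of (3.1) *simple* if no nonzero index is repeated. By independence, the expectation of a simple term is the corresponding term of $d(H,J)=\det K\det(\sum EB_i)$. For the first assertion it therefore suffices to bound the other terms in both expansions.

Group those terms according to the set $I$ of repeated nonzero indices and the $k\ge2|I|$ positions that these indices occupy. Put $\ell_I=\sum_{i\in I}\ell_i$, which is admissible. In the $k$ positions use $B_i\le\nu^{-1/2}\nabla_x^2\ell_I$. The remaining nonzero indices are distinct and outside $I$, so under the expectation their matrices can be replaced by their means. Summing over these indices, we find that the nonsimple terms have total expectation at most

$$C\sum_{k=2}^n\ \sum_{1\le|I|\le k/2}\nu^{-|I|}\det K\;E\,D\big(\nabla_x^2\ell_I[k],M[n-k]\big).\tag{3.2}$$

Integrate against $\omega(V)$. By Lemma 2.3 and the linearity of $\mu_1$, the result is at most

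$$C\Big(\varepsilon+\frac1\nu\sum_{i=1}^\nu E\mu_1(\ell_i)\Big).$$

Since $\nu^{-1/2}\sum_iE\nabla_x^2\ell_i\le M$,

$$\frac1\nu\sum_iE\mu_1(\ell_i)\le\nu^{-1/2}\int\omega(V)\det\nabla V\,dz=C\nu^{-1/2}.$$

The same argument, applied to the nonrandom functions $E\ell_i$, bounds the nonsimple terms of $d(H,J)$. This proves the first assertion.

In the expansion of $d_+(H^\nu,J)$, the simple terms have total expectation at most $d_+(H,J)$. Each term in the analogue of (3.2) is at most $\nu^{-|I|}Ed_+(H+\nabla_x^2\ell_I,J)$. The second assertion now follows from (2.4). □

Let $\kappa$ be the density of $W=\sqrt\nu Z^\nu$. The estimator for the smooth problem is $(V^\nu)^{-1}(W)$. Its density is

$$p(z)=E\big[\kappa(V^\nu(z))\,d(H^\nu,J^\nu)\big].$$

The measure to be compared with it has density $\alpha(z)\,d(H,J)$, where

$$\alpha(z)=1_\Omega(V/\sqrt\nu)\,\varphi_{\Sigma_z}(V).$$

**PROPOSITION 3.2** *We have $\int|p-\alpha\,d(H,J)|\,dz\le C\varepsilon$. Moreover, for $|w|\le3$,*

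$$\int E\big[\kappa(V^\nu-w)\,d_+(H^\nu,J^\nu)\big]dz\le C.\tag{3.3}$$

PROOF Fix $z$ and a set $I$ of at most $n$ indices. Let $E_I$ denote conditional expectation given the $\xi_i$ with $i\in I$.

Both $V^\nu-V$ and $J^\nu-J$ are normalized sums of independent, bounded, centered terms. The indices in $I$ contribute $O(\nu^{-1/2})$ to them. Lemma A.1 of the Appendix therefore yields

$$|E_I\kappa(V^\nu)-\alpha|\le C\nu^{-1/2}\omega(V),\tag{3.4}$$

$$E_I\big[\kappa(V^\nu-w)(1+|J^\nu-J|)^N\big]\le C\omega(V).\tag{3.5}$$

When $V/\sqrt\nu\in\Omega$, this uses part (a) of that lemma. Otherwise $|V|>\sigma\sqrt\nu$, and part (b) bounds both left sides by

$$C\nu^{N/2}(1+|V|)^{-2N-2}\le C\nu^{-1/2}\omega(V).$$

Apply (3.5) to each term in the expansion of $d_+(H^\nu,J)$, conditioning on the observations that occur in that term. By Lemma 3.1,

$$\int E\big[\kappa(V^\nu-w)(1+|J^\nu-J|)^Nd_+(H^\nu,J)\big]dz\le C.\tag{3.6}$$

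Together with (2.3), this proves (3.3). Together with (2.2), it shows that $p$ is within $C\varepsilon$ in $L^1$ of

$$p_0=E[\kappa(V^\nu)\,d(H^\nu,J)].$$

Applying (3.4) to each term of (3.1) gives

$$|p_0-\alpha\,Ed(H^\nu,J)|\le C\nu^{-1/2}\omega(V)\,Ed(H^\nu,J).$$

Since $d\le d_+$ and $\alpha\le C\omega(V)$, the two assertions of Lemma 3.1 finish the proof. □

We now return to the problem of Section 1. Let $f_j^\lambda$ be the Moreau envelope

$$f_j^\lambda(x,\xi)=\min_{\bar x}\Big\{f_j(\bar x,\xi)+\frac{|x-\bar x|^2}{2\lambda}\Big\}.$$

It is convex and $\beta$-Lipschitz, and it is within $\lambda\beta^2/2$ of $f_j$. Its gradient $u$ is $1/\lambda$-Lipschitz and satisfies $u\in\partial f_j(x-\lambda u,\xi)$.

*Problem $\lambda$* uses these integrands on $S$. *Problem $(\lambda,\tau)$* uses their convolutions with a smooth probability density supported in the ball of radius $\tau$, together with the barriers of Section 2. We let first $\tau\downarrow0$ and then $\lambda\downarrow0$, along sequences, with $\nu$ fixed.

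**LEMMA 3.3** *Problem $(\lambda,\tau)$ satisfies Assumption 2.1 when $\lambda$ is small and $\tau$ is small depending on $\lambda$. For almost every tilt $v$, its saddle point converges to $z(v)$, and the matrix $\Sigma_z$ at that point converges to $\Sigma(v)$. For every sample, the saddle points of the regularized sample problems converge to the element of $T^\nu(v)$ for almost every $v$.*

PROOF *The limit in $\tau$.* Fix $\lambda$. Let $z_k\to z$ be saddle points of problems $(\lambda,\tau_k)$ with tilts $v_k\to v$, where $\tau_k\to0$. Write $L^k$ for the tilted Lagrangian without its barriers. For $(\bar x,\bar y)\in U$,

$$L^k(x_k,\bar y)-L^k(\bar x,y_k)\le\tau_k\big(p_X(\bar x)+p_Y(\bar y)\big).$$

Hence $z$ is a saddle point of problem $\lambda$ with tilt $v$. The regularized functions $\ell'(z_k,\cdot)$ converge uniformly to its score.

*The limit in $\lambda$.* Let $z_k\to z$ be saddle points of problems $\lambda_k\to0$ with tilts $v_k\to v$. Along a subsequence, the gradients $u_j^k=\nabla f_j^{\lambda_k}(x_k,\cdot)$ converge weakly in $L^2(P)$ to some $u_j$.

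For every $\xi$, the distance from $u_j^k(\xi)$ to the convex set $\partial f_j(x,\xi)$ tends to zero. By Mazur's lemma, $u_j(\xi)\in\partial f_j(x,\xi)$ a.s. The normal cone map has a closed graph, so the scores converge weakly to a score for $v$ at $z$. In particular, $z\in T(v)$.

*Assumption 2.1.* For each vector $e$, the functional $\psi\mapsto e\cdot(\operatorname{Cov}\psi)e$ is convex and continuous on $L^2(P)$, and hence weakly lower semicontinuous. In case (D), compactness and the two preceding steps give the lower covariance bound $3\sigma/4$ for problem $\lambda$, and then $\sigma/2$ for problem $(\lambda,\tau)$, uniformly over tilts in $\Omega$.

In the same way, (1.3) gives (2.1) for tilts $|v|\le1$. For $|v|>1$, use $|\Lambda(z-z^*)|\le2\beta\sqrt\nu\le2\beta|V|$. The remaining conditions are immediate.

*Identification of the covariance.* Fix $v$ such that the original problem and all problems $\lambda$ in our sequence have unique saddle points $z$ and $z^\lambda$. This excludes only a null set, and $z^\lambda\to z$. Put $u_j^\lambda=\nabla f^\lambda_j(x^\lambda,\cdot)$, and let $(u_j)$ define any score for $v$ at $z$. The subgradient inequality gives

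$$f_j^\lambda(x^\lambda)\ge f_j(x)+u_j\cdot(x^\lambda-x)-\tfrac\lambda2|u_j|^2,$$

$$f_j(x)\ge f_j^\lambda(x^\lambda)+u_j^\lambda\cdot(x-x^\lambda)+\tfrac\lambda2|u^\lambda_j|^2 .$$

Multiply by $y_j$ and $y_j^\lambda$ respectively, sum, integrate, and use the optimality conditions. With $Q$ and $Q^\lambda$ defined as in (1.1), we obtain

$$L^\lambda_v(z^\lambda)\ge L_v^\lambda(x^\lambda,y)\ge L_v(z)-\tfrac\lambda2Q,$$

$$L_v(z)\ge L_v(x,y^\lambda)\ge L_v^\lambda(z^\lambda)+\tfrac\lambda2Q^\lambda .$$

Thus $Q^\lambda\le Q$. Every weak cluster point of $\big((y_j^\lambda)^{1/2}u_j^\lambda\big)_j$ therefore comes from a minimizer of (1.1), and the norms converge. So the convergence is strong, and the scores tend to $\psi_v$ in $L^2(P)$.

The assertion about sample problems follows from the first two steps, with the empirical measure in place of $P$. □

PROOF OF THEOREM 1.3 (a) Let $h$ be continuous with $|h|\le1$. Proposition 3.2 and the substitution $v=V(z)/\sqrt\nu$ give

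$$\Big|Eh(z^\nu)-\int h(z(v))\,q_\nu(v)\,dv\Big|\le C\varepsilon$$

for the objects associated with problem $(\lambda,\tau)$.

The vector $Z^\nu$ has a density and is independent of the sample. By Lemma 3.3, the regularized estimators therefore converge a.s. to $z^\nu$. The regularized versions of $q_\nu$ converge almost everywhere and are dominated by $C\nu^{N/2}\omega(\sqrt\nu v)$. The inequality thus passes to the limit. Continuous functions determine the total variation norm, so (a) follows.

(b) Let $r_+$ and $r_-$ be the largest and smallest eigenvalues of $\Lambda^{-1}$, and put $\theta=(r_+/(\nu r_-))^{1/2}$. Then $\theta\le\varepsilon$, since $r_-\ge\nu^{-1/2}$. Consider the monotone map

$$\Theta(u)=\Lambda^{1/2}\,T^\nu(\Lambda^{1/2}u/\sqrt\nu).$$

For $1\le t\le1/\theta$, put $R=t\sqrt{r_+/\nu}$. Then $|u|\le3R$ implies $|\Lambda^{1/2}u|\le3$, and $|Z|\le t$ implies $|\Lambda^{-1/2}W|\le R$.

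For a smooth problem, a change of variables turns (3.3) into

$$E\det\big(I+\nabla\Theta(u+\Lambda^{-1/2}W)\big)\le C,\qquad|u|\le3R .$$

By (2.5), this determinant is at least the operator norm of $\nabla\Theta$. Integrate in $u$ and restrict to the event $|Z|\le1$. This event is independent of the sample, and it has probability at least $c$ because the density of $Z_0$ is analytic. It follows that the average of $|\nabla\Theta|$ over the ball $|u|\le2R$ has expectation at most $C$.

Let $\bar\Theta$ be the average of $\Theta$ over that ball, and let $O$ be the average of $|\Theta-\bar\Theta|$. Poincaré's inequality gives $EO\le CR$. By Lemma 3.3 and bounded convergence, this also holds for the original problem.

Now let $s\in\Theta(u_0)$ with $|u_0|\le R$. If $u-u_0$ makes an angle of at most $\pi/3$ with $s-\bar\Theta$, monotonicity gives $|\Theta(u)-\bar\Theta|\ge|s-\bar\Theta|/2$. Such points with $|u-u_0|\le R$ fill a fixed fraction of the ball, so $|s-\bar\Theta|\le CO$.

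Condition on $Z$ and take $t=\max(1,|Z|)$. If $t\le1/\theta$, both $\Lambda^{1/2}\hat z^\nu$ and $\Lambda^{1/2}z^\nu$ are points $s$ of this kind, where $\hat z^\nu=(\hat x^\nu,\hat y^\nu)$. Hence

$$E\big[\,|\Lambda(\hat z^\nu-z^\nu)|\ \big|\ Z\big]\le CR/\sqrt{r_-}=Ct\theta .$$

If $t>1/\theta$, the minimum in (b) is at most $t\theta$ anyway. Since $Et\le C$, the assertion follows. □

## 4 ASYMPTOTIC SUBGRADIENTS AND MULTIPLIERS

In this section the problem is fixed, the observations are i.i.d., Assumptions 1.1 and 1.2 hold, and $\nu\to\infty$. Write $T(0)=X^*\times Y^*$.

In case (D), it suffices to check that every score for the single tilt $v=0$ has nonsingular covariance. The weak compactness argument of Lemma 3.3 then supplies $\sigma$.

The true subgradient at the estimate need not be Gaussian. Its standardized length nevertheless has the classical limit.

**COROLLARY 4.1** *Suppose that $m=0$, or that at least one of $X^*$ and $Y^*$ is a singleton. Then $\varepsilon\to0$. On an enlarged probability space there are random vectors $v^\nu$ such that*

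$$\Pr\{z^\nu\in T(v^\nu)\}\to1,\qquad\nu\,v^\nu\cdot\Sigma(v^\nu)^{-1}v^\nu\to\chi^2_N\ \text{ in distribution}.$$

*If $|z-z^*|=O(|v|)$ for $z\in T(v)$ as $v\to0$, then $\varepsilon=O(\nu^{-1/2})$.*

PROOF Suppose $X^*=\{x^*\}$, and fix $\delta>0$. Since $T$ has a closed graph, there is $r>0$ such that $|x-x^*|\le\delta$ for tilts $|v|\le r$. Hence

$$\rho\le\max\{\nu^{-1/2},\ \delta,\ 2\beta/(r\sqrt\nu)\},$$

so $\rho\to0$. The same reasoning treats $\eta$, and it also proves the last assertion.

Theorem 1.3 gives $\int q_\nu\to1$. Let $v^\nu$ have density proportional to $q_\nu$, and couple $z(v^\nu)$ maximally with $z^\nu$. Let $Q_\nu$ be the quadratic form in the statement. Since $\Sigma(v)$ does not depend on $\nu$, for every integer $k\ge0$,

$$Ee^{-kQ_\nu/2}=(1+k)^{-N/2}\,\frac{\int q_{(1+k)\nu}}{\int q_\nu}\longrightarrow(1+k)^{-N/2}.$$

These limits are the moments of the bounded variable $e^{-\chi_N^2/2}$. □

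First derivatives at one point make the limiting tilt explicit.

**COROLLARY 4.2** Non-unique multipliers. *Suppose that $X^*=\{x^*\}$ and that each $\int f_j\,dP$ is differentiable at $x^*$. For almost every $b\in R^m$, let $y_b$ be the unique maximizer of $b\cdot y$ over $Y^*$, and put*

$$\Sigma_b=\Sigma_0+\operatorname{cov}\ell'(x^*,y_b,\xi).$$

*Then $(a,b)\mapsto\varphi_{\Sigma_b}(a,b)$ is a probability density. If $W^*$ has this density, the total variation distance between the laws of $z^\nu$ and $z(W^*/\sqrt\nu)$ tends to zero.*

PROOF For a convex function, the sum of the derivatives in two opposite directions is nonnegative. For $f_j(\cdot,\xi)$ at $x^*$ this sum has mean zero. Hence $f_j(\cdot,\xi)$ is a.s. differentiable there.

Fix $w=(a,b)$ outside a null set. By monotonicity, every cluster point of $z(w/\sqrt\nu)$ maximizes $w\cdot z$ over $T(0)$. Thus $z(w/\sqrt\nu)\to(x^*,y_b)$. The corresponding scores converge a.s. and boundedly, so $\Sigma(w/\sqrt\nu)\to\Sigma_b$.

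By dominated convergence, $\nu^{-N/2}q_\nu(w/\sqrt\nu)$ tends to $\varphi_{\Sigma_b}(w)$ in $L^1$. Both assertions now follow from Theorem 1.3 and Corollary 4.1. □

If $Y^*$ is also a singleton, $W^*$ is Gaussian. If in addition $T$ is differentiable at $0$, one recovers joint asymptotic normality, the conclusion of Section 5.3 of Dupačová and Wets (1987). By Theorem 1.3(b), it holds for the unperturbed solutions as well.

We close with three examples, all in case (R). The integrands are specified near $X$ and extended as convex Lipschitz functions.

**EXAMPLE 4.3** *The covariance must depend on the tilt, even when $m=0$ and the solution is unique.* Let $X=[-1,1]^2$, let $\xi=\pm1$ with equal probabilities, and let

$$f_0(x,\xi)=\max\{\xi x_1+(x_2)_+^2,\ (x_2)_-^2\}+\tfrac45|x_1|^{5/4}.$$

By Jensen's inequality, $0$ is the unique minimizer of $L$. Where $|x_1|<x_2^2$,

$$f_0=x_2^2+\xi x_11_{\{x_2>0\}}+\tfrac45|x_1|^{5/4}.$$

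Take $v=w/\sqrt\nu$ with $w_2\ne0$. For large $\nu$,

$$z(v)=\big(v_1^4\operatorname{sign}v_1,\ v_2/2\big),\qquad\Sigma(v)=\Sigma_0+\operatorname{diag}(1_{\{w_2>0\}},0).$$

Thus $\nabla L(x^\nu)$ exists with probability tending to one, and the limiting density of $\sqrt\nu\,\nabla L(x^\nu)$ is discontinuous across $w_2=0$. In particular, the limit is not Gaussian.

**EXAMPLE 4.4** *For $m\ge1$, the uniqueness condition cannot be dropped.* Let $X=[-1,1]$, $Y=[0,1]$, $f_0=0$ and $f_1=\xi x$, with $\xi$ as above. Then $L=0$, and $z(v)$ is a corner of $S$ for almost every $v$.

Write $\bar\xi$ for the sample mean. The tilted sample Lagrangian has the stationary point $(-Z^\nu_2/\bar\xi,\ Z_1^\nu/\bar\xi)$. By the central limit theorem, this point is interior to $S$ with probability tending to a positive limit. The error in Theorem 1.3(a) therefore does not tend to zero.

**EXAMPLE 4.5** *For $m=0$, the order $\nu^{-1/2}$ is optimal.* Let $X=[-1,1]$, $f_0=x^2/2$, $|\zeta_i|\le1$ and $E\zeta_i^3\neq0$. Then $x^\nu$ is the mean of the $\zeta_i$, and $q_\nu$ is its normal approximation. After scaling by $\sqrt\nu$, the two characteristic functions differ by a quantity of exact order $\nu^{-1/2}$ at any fixed nonzero argument.

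We do not claim that the order $\sqrt{\rho\eta}$ is optimal for every problem with $m\ge1$.

## APPENDIX

We prove the local limit estimate used in Proposition 3.2. The method is the classical Fourier one; see Bhattacharya and Ranga Rao (1976).

Let $(\psi_i,\Gamma_i)$, $1\le i\le\nu$, be independent of each other and of $W$. Here $\psi_i\in R^N$ with $|\psi_i|\le\gamma$, and $\Gamma_i$ is an $m\times n$ matrix of Euclidean norm at most $C$. These bounds hold for $\psi_i=\ell_i'(z)$ and for the constraint Jacobians under Assumption 2.1. For $|I|\le n$, put

$$\Psi=\nu^{-1/2}\sum_{i\notin I}(\psi_i-E\psi_i),\qquad\Delta=\nu^{-1/2}\sum_{i\notin I}(\Gamma_i-E\Gamma_i),$$

$$\Sigma=\Sigma_0+\frac1\nu\sum_{i=1}^\nu\operatorname{cov}\psi_i,\qquad k_0(w)=E\kappa(w+\Psi),\qquad k_1(w)=E\big[\kappa(w+\Psi)(1+|\Delta|^2)^N\big].$$

**LEMMA A.1** *The following hold for $\nu\ge C$.*

*(a) In case (R), and in case (D) when $\Sigma\ge\sigma I/2$,*

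$$|k_0-\varphi_\Sigma|\le C\nu^{-1/2}\omega,\qquad k_1\le C\omega .$$

*(b) In case (D), without any condition on $\Sigma$,*

$$k_1(w)\le C\nu^{N/2}(1+|w|)^{-2N-2}.$$

PROOF By Fourier inversion, it suffices to bound in $L^1$ the derivatives of the Fourier transforms up to order $2N+2$. The transform of $k_1$ is

$$E\big[e^{\mathrm it\cdot(W-\Psi)}(1+|\Delta|^2)^N\big].$$

Its derivatives are bounded, because $W$, $\Psi$ and $\Delta$ have bounded moments of every fixed order. In case (D) it vanishes for $|t|>\sqrt\nu/\gamma$. This proves (b).

For (a), write the joint characteristic function of $(W-\Psi,\Delta)$ as

$$\chi_0(t)\prod_{i=1}^\nu\chi_i(t,s).$$

In case (D), $\chi_0$ is the characteristic function of $Z/\sqrt\nu$. In case (R), $\chi_0=1$ and $\zeta_i$ is included in the $i$-th factor. For $i\ge1$, $\chi_i$ is the characteristic function of a bounded centered vector divided by $\sqrt\nu$. Let $\Sigma_i$ be the covariance of the first $N$ components of that vector. Then $\nu^{-1}\sum_{i\ge1}\Sigma_i=\Sigma+O(1/\nu)$.

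We need derivatives in $(t,s)$, taken at $s=0$, of order at most $r=4N+2$.

First let $|t|\le\sqrt\nu/\gamma$. Apply the inequality $1-\cos u\ge u^2/3$, valid for $|u|\le2$, to the symmetrizations of $\psi_i$ and $\zeta_i$. It gives

$$|\chi_i(t,0)|\le\exp\big(-t\cdot\Sigma_it/(3\nu)\big).$$

The Gaussian factor $g_i(t)=\exp(-t\cdot\Sigma_it/(2\nu))$ obeys the same bound. We have $\Sigma\ge cI$; in case (R) this follows from the bound on the density of $\zeta_1$. Hence any product containing one of $\chi_i$, $g_i$ for all but boundedly many $i$ is at most $Ce^{-c|t|^2}$ in modulus.

Derivatives of positive order of $\chi_i$ and $g_i$ are $O((1+|t|)/\nu)$. By Leibniz's rule, the required derivatives of $\chi_0\prod\chi_i$ are at most $C(1+|t|)^re^{-c|t|^2}$. This is the bound needed for $k_1$ on this range.

The functions $\chi_i(\cdot,0)$ and $g_i$ agree to second order at $0$. Their difference and its derivatives are therefore $O((1+|t|)^3\nu^{-3/2})$. Also, $\chi_0-1$ and its derivatives are $O((1+|t|)\nu^{-1/2})$. Replacing the factors one at a time shows that

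$$\chi_0(t)\prod_i\chi_i(t,0)-e^{-t\cdot\Sigma t/2}$$

and its derivatives are at most $C\nu^{-1/2}(1+|t|)^{r+3}e^{-c|t|^2}$. This is the bound needed for $k_0-\varphi_\Sigma$ on this range.

Now let $|t|>\sqrt\nu/\gamma$. The Gaussian term contributes an exponentially small integral. In case (D) there is nothing else.

In case (R), let $\chi$ be the characteristic function of $\zeta_1$. The bounds on the support and the density give $|\chi(u)|\le1-c$ for $|u|\ge1/\gamma$. Indeed, for such $u$, the variable $u\cdot\zeta_1$ lies within a sufficiently small fixed distance of any coset of $2\pi\mathbb Z$ with probability at most $1/2$. Plancherel's theorem gives $\int|\chi|^2\le C$. The required derivatives of $\prod\chi_i$ are at most $C\nu^r|\chi(t/\sqrt\nu)|^{\nu-r}$, so their integrals over this range are exponentially small as well. □
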